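# With K ≥ 2d Arms, Learning Long-Period Strategies in Blocking Bandits Is Nearly as Hard as d²-Armed Bandits with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial blocking bandits, each of $K$ arms can be played at most once in any $d$ consecutive rounds. For $K\ge 2d$, Cesa-Bianchi et al. (2026) place the minimax regret against $d$-periodic strategies between $\widetilde\Omega(d^{1/3}T^{2/3})$ and $\mathcal O((dK)^{1/3}T^{2/3})$. We determine how far the lower bound can be raised when the comparator has a longer period $p$. For $K\ge 2d$, $d\ge 40$ and every $p\ge 2d\log_2 d$, the minimax regret is
$$\widetilde\Theta\Big(\min\Big\{T,\ d^{2/3}T^{2/3}+\sqrt{pKT}\Big\}\Big).$$
The lower bound builds a butterfly routing network out of the blocking constraint. The upper bound, attained by an algorithm that we do not claim to be efficient, holds for $K\ge2d$ and every $p\ge d$. Hence no period can put a higher power of $d$, or any further power of $K$, in front of $T^{2/3}$. With a single spare arm, one extra round per period suffices: for $K=p=d+1\ge10$ and large $T$, the minimax regret is $\widetilde\Theta(d^{2/3}T^{2/3})$.

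**Keywords:** Blocking bandits, switching costs, minimax lower bounds, butterfly networks.

## 1. Introduction

Blocking bandits (Basu et al., 2019) model actions that need time to recover after use. Cesa-Bianchi, Honda, Kuroki, Miyauchi and Zierahn (2026) study the adversarial version with a common blocking time $d$. They show that the best dynamic policy is out of reach and measure regret against the best $d$-periodic strategy. By embedding $d/2$ two-armed bandits with switching costs (BSC), they prove a lower bound of $\widetilde\Omega(d^{1/3}T^{2/3})$. They also prove a lower bound of $\Omega(\sqrt{dKT})$ and, for $K\ge2d$, an upper bound of $\mathcal O((dK)^{1/3}T^{2/3})$. They leave the dependence on $d$ and $K$ open, and suggest competing with the periodic trajectories of a deterministic MDP as a route to better bounds.

The period of a good schedule need not equal the blocking time. A $d$-periodic strategy uses only $d$ arms, so it can neither cycle through all $K$ arms nor follow a weekly pattern under a daily cool-down. We therefore let the period $p\ge d$ be a separate parameter and ask how hard learning a periodic strategy can become.

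Our main result is that the exponent of $d$ doubles. For $K\ge2d$, $d\ge40$, $p\ge 2d\log_2d$ and $T\ge pK$, every learner suffers regret $\widetilde\Omega(d^{2/3}T^{2/3})$. This is the rate of BSC with $d^2$ arms, although the problem may have only $2d$ arms. A constant ratio $p/d$ already gives a polynomial improvement for large $d$ and $T$: the exponent is at least $2/5$ when $p\ge10d$, and it tends to $2/3$ as the ratio grows (Corollary 6).

The bound cannot be raised further, apart from logarithms. For $K\ge2d$ and every $p\ge d$, we achieve regret $\widetilde{\mathcal O}(d^{2/3}T^{2/3}+\sqrt{pKT})$, disregarding computation (Theorem 8). Section 5 treats few spare arms, where a different mechanism forces the same rate at $K=p=d+1$. Our improved lower bounds all require $p>d$. For $p=d$ we improve only the upper bound, when $K$ is much larger than $d$.

Further connections to the literature are collected in Appendix A.

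**Technical challenges.** We want to run about $d$ independent BSC instances, each with about $d$ actions. Only $\mathcal O(d)$ arms may be available, so the instances must share their arms. Sharing normally makes switching cheap: inserting a single play delays all later plays by one round, which changes $d$ position–arm pairs at unit cost.

To prevent this, we trap each arm between its previous play and its next one. Those plays must be trapped in turn, and the recursion forms a butterfly network. The settings of the network are stored in other arms, whose position cannot be changed repeatedly without incurring losses. Each change of setting affects only a constant number of the shared arms.

For the upper bound, the learner keeps resampling its schedule within each batch. At most $2d-2$ arms are excluded from a position at any time. This bounds the part of the variance that persists across periods by $\mathcal O(d)$ per position, in place of $K$.

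## 2. Problem Setting

Let $K>d\ge2$ and $T\ge2$. An oblivious adversary fixes losses $\ell_t(i)\in[0,1]$. In round $t$ the learner plays an arm $I_t\in[K]$ different from its previous $d-1$ plays, and observes $\ell_t(I_t)$. Sequences obeying this constraint are called *feasible*.

For $p\ge d$, let $\mathcal A_p$ be the set of infinite feasible sequences with $a_{t+p}=a_t$ for all $t$. The minimax regret is
$$R^*_T(K,d,p)=\inf_{\text{learner}}\ \sup_{\ell}\ \Big(\mathbb E\sum_{t=1}^T\ell_t(I_t)-\min_{\boldsymbol a\in\mathcal A_p}\sum_{t=1}^T\ell_t(a_t)\Big).$$
Implicit constants are universal unless indicated by a subscript. Tildes hide powers of $\log(KT)$.

Two distinct positions in $[p]$ are *neighbors* if their cyclic distance is less than $d$. The elements of $\mathcal A_p$ are the assignments of arms to positions that are *proper*, meaning that neighbors receive different arms. A position has at most $2d-2$ neighbors. So when $K\ge2d$, every proper partial assignment extends greedily to an element of $\mathcal A_p$.

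In BSC, a strategy pays its losses plus one unit for each switch, and its first action counts as a switch. Its regret is this total cost minus the loss of the best fixed action. We use the following hard instance.

**Theorem 1 (Dekel et al., 2014, Figure 1 and Theorem 2)** *Let $n\ge2$, $N\ge\max\{n,6\}$ and $\varepsilon=(n/N)^{1/3}/(9\log_2N)$. There are a uniformly random action $\chi\in[n]$ and random losses $\ell_1,\dots,\ell_N:[n]\to[0,1]$, with $0\le\ell_j(u)-\ell_j(\chi)\le\varepsilon$ for all $j$ and $u$, on which every deterministic BSC strategy has expected regret at least $0.09\,\varepsilon N$.*

## 3. Lower Bound

We first illustrate the mechanism. Cut time into *windows* of $d$ rounds, and call the offset of a round within its window its *column*. If an arm is played in two contiguous windows, its column cannot decrease. Now take six columns
$$\mathrm{in}_1<\mathrm{leaf}_1<\mathrm{out}_1<\mathrm{in}_2<\mathrm{leaf}_2<\mathrm{out}_2 .$$
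Suppose an arm is rewarded for visiting an in-column, a leaf and an out-column in three contiguous windows. If other arms occupy $\mathrm{in}_1$ and $\mathrm{out}_1$, it must visit $\mathrm{leaf}_2$. If they occupy $\mathrm{in}_2$ and $\mathrm{out}_2$, it must visit $\mathrm{leaf}_1$. Nesting this gadget to depth $h$, with $k$ choices per level, gives the following result.

**Theorem 2** *Let $h\ge1$ and $k\ge2$ be integers, let $n=k^h$, and suppose that $10hkn\le d$. If $K\ge2d$, $p\ge(2h+2)d$ and $T\ge pK$, then*
$$R^*_T(K,d,p)=\Omega\left(\frac{n^{4/3}}{h\log T}\Big(\frac{T}{hd}\Big)^{2/3}\right).$$

We describe the construction and prove two lemmas about it before proving the theorem.

**Windows and passes.** We use the first $T_0=p\lfloor T/p\rfloor$ rounds and set all later losses to zero. Write $p=qd+e$ with $0\le e<d$. Each period consists of $q-1$ contiguous windows, then $\lceil e/2\rceil$ padding rounds, one more window, and $\lfloor e/2\rfloor$ padding rounds. Consecutive windows are thus separated by at most $d/2$ rounds.

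Starting from the beginning of each period, form $\lfloor q/(2h+2)\rfloor$ groups of $2h+2$ consecutive windows. The first $2h+1$ windows of a group form a *pass*. The windows of a pass are contiguous, and any two passes are separated by at least one whole window. The number of passes is
$$N=\Big\lfloor\frac Tp\Big\rfloor\Big\lfloor\frac{p}{(2h+2)d}\Big\rfloor\ \ge\ \max\Big\{K,\ \frac{T}{16hd}\Big\}.\tag{1}$$

**Columns.** Consider the tree whose nodes are the words over $[k]$ of length at most $h$. Its leaves are the $n$ words of length $h$. We write $v_{<r}$ and $v_{\le r}$ for prefixes, $v_{\ge r}$ for suffixes, and $\preceq$ for lexicographic order.

For each level $r\in[h]$ there are $n$ *junctions*, one for each word $w\in[k]^h$. Junctions of different levels are distinct objects. A junction $w$ of level $r$ has $k$ *branches* $b=(w,i)$, $i\in[k]$, and branch $(w,i)$ is attached to the node $w_{<r}\,i$.

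Each branch $b$ has an entry column $\mathrm{in}(b)$ and an exit column $\mathrm{out}(b)$, both attached to its node. Each leaf $z$ has a column $\mathrm{leaf}(z)$ attached to it. We order these *tree columns* by listing the root, where the list of a node $v$ consists of

1. the entry columns attached to $v$;
2. $\mathrm{leaf}(v)$ if $v$ is a leaf, and otherwise the lists of $v1,\dots,vk$ in this order;
3. the exit columns attached to $v$.

The lists of nodes of equal depth are disjoint intervals in lexicographic order. Hence, if a column attached to $v$ is at or before a column attached to $v'$, then
$$v_{\le r}\preceq v'_{\le r}\qquad\text{for all } r\le\min\{|v|,|v'|\}.\tag{2}$$

There are $(2hk+1)n\le d/4$ tree columns, and we put them at the start of the window. At the end of the window we put the *parking columns*: one column $\mathrm{park}(b)$ per branch and one column $\mathrm{park}(w)$ per junction. There are $h(k+1)n\le d/4$ of these. So every parking column exceeds every tree column by more than $d/2$.

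**Arms and duties.** Each branch has three arms: an *entry gate*, an *exit gate* and an *inspector*. There are also $n$ *messengers*, named by the words $u\in[k]^h$. This uses $3hkn+n\le d$ arms.

In certain windows an arm has a *duty*, which is *discharged* if the arm is played in an allowed column and *missed* otherwise. In the table, $r$ ranges over $[h]$.

| Arm | Windows with a duty | Allowed columns |
|---|---|---|
| entry gate of $b=(w,i)$ | all | $\mathrm{in}(b)$, $\mathrm{park}(b)$ |
| exit gate of $b=(w,i)$ | all | $\mathrm{out}(b)$, $\mathrm{park}(w)$ |
| inspector of $b$ | window $h+1$ of each pass | $\mathrm{out}(b)$, $\mathrm{park}(b)$ |
| messenger $u$ | window $r$ of each pass | all $\mathrm{in}(w,i)$ with $w$ of level $r$ and $w_{\ge r}=u_{\ge r}$ |
| messenger $u$ | window $h+1$ of each pass | all $\mathrm{leaf}(z)$ |
| messenger $u$ | window $2h+2-r$ of each pass | all $\mathrm{out}(w,i)$ with $w$ of level $r$ and $w_{\ge r}=u_{\ge r}$ |

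A feasible sequence plays each arm at most once per window, so it never discharges a duty twice. For such a sequence, let $X_j(z)$ be the arm played in column $\mathrm{leaf}(z)$ of window $h+1$ of pass $j$.

A *route* is a pair $(u,z)$ of a messenger and a leaf. Its $r$-th *label* is the word $z_{<r}u_{\ge r}$, for $r\in[h+1]$. Two routes *collide* if their $r$-th labels agree for some $r$. The first lemma shows that a comparator can realize any collision-free set of routes.

**Lemma 3 (Routing)** *For any set of pairwise non-colliding routes, some $\boldsymbol a\in\mathcal A_p$ discharges every duty and has $X_j(z)=u$ for every pass $j$ and every route $(u,z)$ in the set.*

**Proof** For $r\in[h]$, map the $r$-th label of each given route to its $(r+1)$-th label. This is a partial injection of $[k]^h$ that changes only the $r$-th letter. Extend it to a permutation $\phi_r$ with the same property, treating separately each set of $k$ words that agree outside letter $r$. Applying $\phi_1,\dots,\phi_h$ to each messenger yields $n$ pairwise non-colliding routes, including the given ones.

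At each junction $w$ of level $r$, *select* the branch whose index is the $r$-th letter of $\phi_r(w)$. Assign arms to columns as follows.

- The gates of a selected branch $b$ use their parking columns, and its inspector uses $\mathrm{out}(b)$.
- The gates of any other branch $b$ use their tree columns, and its inspector uses $\mathrm{park}(b)$.
- The messenger with route $(u,z)$ uses $\mathrm{leaf}(z)$ in window $h+1$. In windows $r$ and $2h+2-r$ it uses the entry and exit column, respectively, of the selected branch of the level-$r$ junction $z_{<r}u_{\ge r}$.

No round receives two arms. Indeed, each junction parks exactly one exit gate and serves exactly one messenger, and in window $h+1$ the messengers occupy only leaf columns, one each.

Each gate keeps its column, so its plays are at least $d$ rounds apart. Within a pass, a messenger visits entry columns of $z_{\le1},\dots,z_{\le h}$, then $\mathrm{leaf}(z)$, then exit columns of $z_{\le h},\dots,z_{\le1}$. These columns increase. Plays in different passes are separated by a whole window. We have therefore defined a proper partial assignment on $[p]$, and it extends to an element of $\mathcal A_p$. ■

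The second lemma shows that changes at the leaves must be paid for one by one.

**Lemma 4 (Rigidity)** *If a feasible sequence misses $M$ duties, then*
$$\sum_{j=1}^{N-1}\ \sum_{z\in[k]^h}\mathbb I\{X_j(z)\ne X_{j+1}(z)\}\le48M+4d .$$

**Proof** Split $M=M_{\rm gate}+M_{\rm insp}+M_{\rm mess}$ according to the type of arm.

*Gates seldom move.* Say that a gate *moves* between two consecutive windows unless it discharges both duties in the same column. A gate cannot use its parking column in one window and its tree column in the next, because these rounds are less than $d+d/2-d/2=d$ apart. So between any two changes from its tree column to its parking column, it misses a duty. A gate with $\nu$ misses thus makes at most $\nu+1$ such changes, and at most $2\nu$ moves that involve a miss. Altogether, the gates move at most $3M_{\rm gate}+2hkn$ times.

Fix $j<N$. The $j$-th *span* runs from the first window of pass $j$ to the last window of pass $j+1$. Call a branch *faulty* if one of its gates moves within the span, or if its inspector misses its duty in pass $j$. Let $F_j$ be the number of faulty branches. A window lies in at most two spans, so
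$$\sum_jF_j\le6M_{\rm gate}+4hkn+M_{\rm insp}.\tag{3}$$

*Junctions have few open branches.* Call a branch *shut* if its gates occupy both its tree columns throughout the span, and *open* otherwise. Let $b=(w,i)$ be open and not faulty. Then each of its gates keeps one allowed column throughout the span, and at least one of them is parked.

If the entry gate is parked, the inspector must use $\mathrm{out}(b)$, so the exit gate is parked as well. In either case the exit gate occupies $\mathrm{park}(w)$. Only one arm can do so. Hence each junction has at most one branch that is open and not faulty.

Call a messenger *good* if it discharges all its duties in passes $j$ and $j+1$, using only junctions without faulty branches. A messenger can only use open branches. A junction with $f\ge1$ faulty branches has at most $f+1\le2f$ open ones. Each branch offers four rounds of the span in which a messenger can discharge a duty. So the number of messengers that are not good is at most $8F_j$ plus the number of messenger duties missed in the two passes.

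*Good messengers keep their leaf.* If a junction $w$ has exactly one open branch, let $\beta(w)$ be its index. Otherwise put $\beta(w)=1$. For a good messenger $u$, define a leaf $z^*$ letter by letter by
$$z^*_r=\beta\big(z^*_{<r}u_{\ge r}\big),$$
where the junction is taken at level $r$. We claim that $u$ visits $z^*$ in both passes.

Fix either pass. Let $v^1,\dots,v^h,z,\bar v^h,\dots,\bar v^1$ be the nodes attached to the columns that $u$ visits, in order of time. Here $v^r$ and $\bar v^r$ have length $r$, and $v^0,\bar v^0$ denote the empty word. By the blocking constraint the columns are nondecreasing, so (2) gives
$$v^{r-1}\preceq v^r_{<r},\qquad v^h\preceq z\preceq\bar v^h,\qquad \bar v^r_{<r}\preceq\bar v^{r-1}.$$

We show that $z^*_{\le r}\preceq v^r$ by induction on $r$. The induction hypothesis gives $z^*_{<r}\preceq v^{r-1}\preceq v^r_{<r}$. If $z^*_{<r}\ne v^r_{<r}$, the conclusion follows. Otherwise, the junction used in window $r$ is $z^*_{<r}u_{\ge r}$. It has no faulty branch, so the branch used by $u$ is its only open one, and $v^r=z^*_{\le r}$.

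The same induction applied to the exit columns, with the inequalities reversed, gives $\bar v^r\preceq z^*_{\le r}$. Hence $z^*\preceq z\preceq z^*$, proving the claim.

Distinct good messengers occupy distinct leaves. So the number of leaves with $X_j(z)\ne X_{j+1}(z)$ is at most the number of messengers that are not good. Summing over $j$ and using (3) bounds the total by
$$2M_{\rm mess}+48M_{\rm gate}+8M_{\rm insp}+32hkn\le48M+4d .\qquad\blacksquare$$

**Proof of Theorem 2** Draw a uniformly random set $Z$ of $\lceil n/(25h)\rceil$ leaves. For each $z\in Z$, draw an independent copy $(\chi_z,\ell^z)$ of the instance in Theorem 1, with horizon $N$ and with the messengers as actions. This is possible because $N\ge K\ge\max\{n,6\}$ by (1).

Let $\lambda=1/49$. In the first $T_0$ rounds, a play has loss $0$ if it discharges a duty and loss $1$ otherwise, with one exception. For $z\in Z$, a messenger $u$ that discharges its duty at $\mathrm{leaf}(z)$ in pass $j$ has loss $\lambda\ell^z_j(u)$. Let $D$ be the total number of duties.

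*The learner.* Put $J_j(z)=X_j(z)$ if that arm is a messenger, and let $J_j(z)$ be a fixed default messenger otherwise. Condition on $Z$, on the learner's randomness and on all instances other than $z$. Then $J_1(z),\dots,J_N(z)$ is a deterministic BSC strategy for instance $z$, because the observations $\ell^z_j(J_j(z))$ suffice to simulate the learner. Let $C_z$ be its total cost, switches included.

Suppose the learner misses $M$ duties. In each pass, the number of leaves without a messenger equals the number of messenger duties missed in window $h+1$. The default is therefore used at most $M$ times, and
$$\sum_t\ell_t(I_t)\ \ge\ T_0-D+(1-\lambda)M+\lambda\sum_{z\in Z}\sum_j\ell^z_j(J_j(z)).$$
By Lemma 4, the BSC strategies make at most $48M+4d+|Z|\le48M+5d$ switches in total. Since $1-\lambda=48\lambda$,
$$\sum_t\ell_t(I_t)\ \ge\ T_0-D+\lambda\Big(\sum_{z\in Z}C_z-5d\Big).\tag{4}$$

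*The comparator.* Consider the routes $(\chi_z,z)$ for $z\in Z$, listed in random order. Two of them never share their last label. For $r\le h$, they share their $r$-th label with probability at most $k^{-(r-1)}k^{-(h-r+1)}=1/n$. So each route collides with another with probability at most $(|Z|-1)h/n\le1/25$.

Let $Q$ be the number of routes involved in a collision, so that $\mathbb EQ\le|Z|/25$. Apply Lemma 3 to the other routes. The resulting comparator puts a messenger on every leaf in every pass, and any messenger is within $\varepsilon$ of $\chi_z$ in instance $z$. Its loss is therefore at most
$$T_0-D+\lambda\Big(\sum_{z\in Z}\sum_j\ell^z_j(\chi_z)+Q\varepsilon N\Big).\tag{5}$$

Subtracting (5) from (4) and applying Theorem 1 to each instance, we obtain
$$R^*_T(K,d,p)\ \ge\ \lambda\big((0.09-0.04)|Z|\varepsilon N-5d\big)\ \ge\ \frac1{49}\left(\frac{n^{4/3}N^{2/3}}{4500\,h\log_2N}-5d\right).$$
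Proposition 5 below gives $d=\mathcal O(R^*_T(K,d,p))$ for $T\ge pK$. So the term $5d$ can be moved to the left at the cost of a constant factor. Now use (1) and $N\le T$. ■

The second lower bound adapts the argument of Cesa-Bianchi et al. (2026, Theorem 8) to general periods. Its proof is in Appendix B.1.

**Proposition 5** *If $K\ge2d$ and $p\ge d$, then $R^*_T(K,d,p)=\Omega\big(\min\{T,\sqrt{pKT}\}\big)$.*

It remains to choose the shape of the tree.

**Corollary 6** *Let $K\ge2d$.*

*(a) If $d\ge40$ and $p\ge2d\log_2d$, then*
$$R^*_T(K,d,p)=\Omega\left(\min\Big\{T,\ \frac{d^{2/3}T^{2/3}}{\log^3d\,\log T}+\sqrt{pKT}\Big\}\right).$$

*(b) For each fixed integer $h\ge1$, if $d\ge10h2^{h+1}$, $p\ge(2h+2)d$ and $T\ge pK$, then*
$$R^*_T(K,d,p)=\Omega_h\left(d^{\frac23-\frac4{3(h+1)}}\ \frac{T^{2/3}}{\log T}\right).$$

**Proof** For (a), Proposition 5 settles the case $T<pK$ and supplies the second term. For $T\ge pK$, apply Theorem 2 with $k=2$ and the largest $h$ such that $20h2^h\le d$. Then $h+1\le\log_2d$ and $n>d/(80h)$, which gives the first term.

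For (b), apply Theorem 2 with $k=\lfloor(d/(10h))^{1/(h+1)}\rfloor\ge2$. Then $n=\Omega_h(d^{h/(h+1)})$. ■

## 4. Upper Bound via Resampling Within Batches

Assume $K\ge2d$ and $p\ge d$. Like Cesa-Bianchi et al. (2026), we run semi-bandit mirror descent (Audibert et al., 2014) over batches (Arora et al., 2012). The new element is that the schedule changes within a batch, by heat-bath updates of the kind used to sample graph colorings (Jerrum, 1995).

Represent $\boldsymbol a\in\mathcal A_p$ by the matrix $(\mathbb I\{a_s=i\})_{s\in[p],\,i\in[K]}$, and let $\mathcal X$ be the convex hull of these matrices. By symmetry, their average $\bar x$ has all entries equal to $1/K$. It lies in the relative interior of $\mathcal X$.

We use a standard fact about exponential families (Wainwright and Jordan, 2008, Chapter 3). Every point in the relative interior of $\mathcal X$ is the mean of a distribution on $\mathcal A_p$ of the form
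$$\mu(\boldsymbol a)\propto\prod_{s\in[p]}\theta(s,a_s),\qquad\theta(s,i)>0 .$$

Batches have $Bp$ rounds, and the last is padded with zero losses. Rounds are numbered from $1$ within each batch, and $t\equiv s$ means congruence modulo $p$.

> **Algorithm 1** Mirror descent with resampling
>
> **Input:** batch size $B$ and learning rate $\eta$. Set $x_1=\bar x$. For each batch $b=1,2,\dots$:
>
> 1. Put $y_b=(1-1/T)x_b+\bar x/T$. Find $\theta$ such that $\mu$ has mean $y_b$, and draw $\boldsymbol a\sim\mu$.
> 2. For $t=1,\dots,Bp$, take $s\equiv t$. Redraw $a_s$ among the arms not held by neighbors of $s$, with probabilities proportional to $\theta(s,\cdot)$. Record $Y_t=a_s$.
> 3. In each round $t<d$, play an arm different from the previous $d-1$ plays and from all $Y_{t'}$ with $d\le t'\le\min\{2d-2,Bp\}$. In each round $t\ge d$, play $Y_t$.
> 4. Set $\widehat L_b(s,i)=y_b(s,i)^{-1}\sum_{t\ge d,\ t\equiv s}\ell_t(i)\,\mathbb I\{Y_t=i\}$.
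> 5. Let $x_{b+1}$ minimize $\eta\langle x,\widehat L_b\rangle+\sum_{s,i}x(s,i)\ln\frac{x(s,i)}{x_b(s,i)}$ over $x\in\mathcal X$.

**Lemma 7** *Condition on the history before batch $b$. The sequence $(Y_t)$ is feasible, and $\mathbb P(Y_t=i)=y_b(s,i)$ for $t\equiv s$. Moreover, the counts $\nu(s,i)=|\{t\equiv s:Y_t=i\}|$ satisfy*
$$\sum_{i\in[K]}\frac{\mathbb E[\nu(s,i)^2]}{y_b(s,i)}\le BK+2dB^2\qquad\text{for every }s\in[p].$$

**Proof** If $0<t'-t<d$, the positions of $t$ and $t'$ are neighbors, and the first still holds $Y_t$ when the second is redrawn. Hence $Y_{t'}\ne Y_t$. Each update samples $a_s$ from its conditional law under $\mu$ given the other positions. It therefore preserves $\mu$, which gives the marginals.

Fix $s$. Let $H$ consist of the $2d-2$ arms with the largest weights $\theta(s,\cdot)$, and let $W>0$ be the total weight of the other arms. The neighbors of $s$ exclude at most $2d-2$ arms, so the available weight is always at least $W$. Whatever happened before, an update of $s$ thus draws $i$ with probability at most
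$$c_i=\begin{cases}1,&i\in H,\\ \theta(s,i)/W,&i\notin H.\end{cases}$$
Expanding the square gives $\mathbb E[\nu(s,i)^2]\le(B+B^2c_i)\,y_b(s,i)$. Finally, $\sum_ic_i=2d-1$. ■

**Theorem 8** *If $K\ge2d$ and $p\ge d$, then*
$$R^*_T(K,d,p)=\mathcal O\Big((d^2\log K)^{1/3}T^{2/3}+\sqrt{pKT\log K}\Big).$$

**Proof** We may assume $T\ge pK$, since regret never exceeds $T$. Step 3 excludes at most $2d-2$ arms, so by Lemma 7 the algorithm is well defined and feasible.

Put $\Lambda=(dT/\ln K)^{1/3}$ and $B=\lceil\Lambda/p\rceil$. Then $\Lambda\le Bp\le\Lambda+p\le T$, so the number of batches is $J\le2T/(Bp)$.

For nonnegative loss estimates, the standard bound for entropic mirror descent (Audibert et al., 2014) gives, for every $x\in\mathcal X$,
$$\sum_b\langle x_b-x,\widehat L_b\rangle\le\frac{p\ln K}\eta+\frac\eta2\sum_b\sum_{s,i}x_b(s,i)\widehat L_b(s,i)^2 .$$
By Lemma 7, $\widehat L_b$ is unbiased for the losses of rounds $t\ge d$ of the batch, aggregated by position and arm. Since $x_b\le2y_b$, the same lemma bounds the expectation of the last term by $\eta Jp(BK+2dB^2)\le2\eta T(K+2dB)$.

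Sampling from $y_b$ in place of $x_b$ costs at most $1$ in total. The rounds $t<d$ cost at most $dJ$. With the best $\eta$, the regret is at most
$$2\sqrt{2pT(K+2dB)\ln K}+\frac{2dT}{\Lambda}+1 .$$
The claim follows from $p(K+2dB)\le2pK+2d\Lambda$. ■

Corollary 6(a), Theorem 8 and the trivial bound $T$ together give the rate displayed in the abstract.

## 5. Discussion: Few Spare Arms

When $K$ is close to $d$, the lower bound improves without any network. Take $p=K$, so that every round-robin schedule is a comparator. Delaying one arm now forces many others to be played early, and this makes each switch expensive.

**Theorem 9** *There is a universal constant $C$ such that the following holds. Let $m=K-d$, and suppose that $K\ge10m$ and $T\ge CK^2\log^2K$. Then*
$$R^*_T(K,d,K)=\Omega\left(\Big(\frac{K^2}{m}\Big)^{1/3}\frac{T^{2/3}}{\log T}\right).$$
*If $m=1$, then also $R^*_T(K,d,K)=\mathcal O\big((K^2\log K)^{1/3}T^{2/3}\big)$.*

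The proof is in Appendix B.2. A factor $(K-d)^{-1/3}$ enters Theorem 11 of Cesa-Bianchi et al. (2026) as the overhead of their transition procedure. Theorem 9 shows that for period $K$, the same factor appears in a lower bound valid for every algorithm.

## 6. Conclusion

For $K\ge2d$, the largest power of $d$ that a periodic benchmark can force in front of $T^{2/3}$ is $d^{2/3}$. For $d\ge40$, every period of at least $2d\log_2d$ attains it up to logarithms. Longer periods increase only the $\sqrt T$ term.

We have not determined the exponent of $d$ when $K\ge2d$ and $p/d$ is bounded. Corollary 6(b) leaves a gap of order $d/p$ in that exponent. We also do not know how well an efficient learner can do against long periods, since Algorithm 1 optimizes and samples over $\mathcal A_p$.

## Appendix A. Additional Related Work

The idea of simulating parallel BSC instances, with wasted plays standing in for switching costs, is due to Cesa-Bianchi et al. (2026). Each of their instances has two private arms. Our instances share one large set of arms, which is why Lemma 4 is needed. Changing one letter of an address per level is classical butterfly routing (Leighton, 1992).

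The information-theoretic core of our $T^{2/3}$ lower bounds comes from Dekel et al. (2014). Gan (2026) shows that a logarithmic loss in the BSC lower bound is unavoidable. For this reason we quote the bound of Cesa-Bianchi et al. (2026) with a tilde. We have not optimized logarithmic factors.

Dong and Tan (2024) study combinatorial bandits in which switches are charged explicitly. In our setting, the work lies in showing that the blocking constraint can enforce such a charge. Koren et al. (2017) obtain a rate of the same two-term shape as ours for bandits with metric movement costs, where covering numbers govern the $T^{2/3}$ term.

Oh et al. (2019) consider periodic comparators without blocking. Bishop et al. (2020) study approximate regret under adversarial blocking times. Li et al. (2026) treat a stochastic convex model whose comparator has period equal to the blocking time.

## Appendix B. Omitted Proofs

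### B.1. Proof of Proposition 5

Let $Z$ be the set of even positions in $[\min\{p,T\}]$, and put $N=\max\{1,\lfloor T/p\rfloor\}$. Then $|Z|N=\Omega(T)$, and each position of $Z$ has at most $d-1$ neighbors in $Z$.

Draw $\boldsymbol a^*$ uniformly among the proper assignments on $Z$, and let $\delta=\frac18\min\{1,\sqrt{K/N}\}$. In the first $N$ occurrences of each $s\in Z$, losses are independent Bernoulli variables, with mean $\frac12-\delta$ for arm $a^*_s$ and mean $\frac12$ for the other arms. All remaining losses are zero. The comparator is any extension of $\boldsymbol a^*$.

Fix $s\in Z$ and condition on the other entries of $\boldsymbol a^*$. Then $a^*_s$ is uniform on a set of $f\ge K-d+1\ge\max\{3,K/2\}$ arms. Let $\mathbb P_i$ be the law of the interaction when $a^*_s=i$, and let $\mathbb P_0$ be the law when all arms have mean $\frac12$ at $s$. Let $\nu_i$ count the plays of arm $i$ in these $N$ occurrences of $s$.

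The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le4\delta^2\,\mathbb E_0\nu_i$. By the inequalities of Pinsker and Jensen,
$$\frac1f\sum_i\mathbb E_i\nu_i\le\frac Nf+N\delta\sqrt{\frac{2N}f}\le\frac N3+\frac N4,$$
where the sum runs over the $f$ possible values of $a^*_s$. Summing over $s$, the expected regret is at least $\frac5{12}\delta|Z|N=\Omega(\min\{T,\sqrt{pKT}\})$. ■

### B.2. Proof of Theorem 9

**A hard instance with switching cost $c$.** Dekel et al. (2014) also treat general switching costs. We need the following explicit form. For $N\ge\max\{c,6\}$, there is a random two-armed instance on which every deterministic strategy paying $c$ per switch has expected regret at least
$$\frac{c^{1/3}N^{2/3}}{54\log_2N}.\tag{6}$$

To see this, use their construction with noise level $\sigma=1/(9\log_2N)$ and gap $\varepsilon=\sigma(c/N)^{1/3}$. Their Lemmas 1–3 and the proof of their Lemma 4 give two facts. First, with probability at least $5/6$, the two losses differ by exactly $\varepsilon$ in every round. Second, the total variation distance $\tau$ between the observations under $\chi=1$ and $\chi=2$ satisfies $\tau\le(\varepsilon/\sigma)\sqrt{2\log_2N\cdot\mathbb ES}$, where $S$ counts switches.

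If $\tau\le1/3$, the regret is at least $\varepsilon N\big(\frac{1-\tau}2-\frac16\big)\ge\varepsilon N/6$. Otherwise $c\,\mathbb ES\ge c^{1/3}N^{2/3}/(18\log_2N)$. Either case gives (6).

**Lower bound.** Put $\kappa=\lfloor K/2\rfloor$, $N=\lfloor T/K\rfloor$ and $c=\kappa/(4m)$. Losses after round $KN$ are zero.

For $j\in[\kappa]$, arms $j$ and $j+\kappa$ are both allowed at positions $j$ and $j+\kappa$ of each period. If $K$ is odd, arm $K$ is allowed at position $K$. Disallowed plays have loss $1$. For $j\in[\kappa]$, the losses of arm $j$ at its two allowed positions are half the losses of the two actions in an independent copy of the instance above. All other allowed plays have loss $0$.

Let $M$ be the number of disallowed plays in the first $KN$ rounds. Since $\kappa<d$, an arm makes at most one allowed play per period. So $M$ is also the number of arm–period pairs without an allowed play.

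Consider the gaps $g$ between consecutive plays of the same arm in these rounds. An arm played $\nu$ times contributes at most $KN-K(\nu-1)$ to $\sum(g-K)$. Summing over arms gives $\sum(g-K)\le K^2$.

A gap $g<K$ lies in $[K-m,K-1]$, so it is not congruent to $0$ or $\pm\kappa$ modulo $K$. One of its endpoints is therefore a disallowed play. There are at most $2M$ such gaps, and hence
$$\sum|g-K|=\sum(g-K)+2\sum_{g<K}(K-g)\le K^2+4mM .$$
If two successive allowed plays of an arm use different positions, the gaps between them contribute at least $\kappa$ to the left-hand side.

Let the $j$-th BSC strategy follow the allowed position used by arm $j$ in each period. When there is none, it repeats its previous action, starting from a default. Given the other instances and the learner's randomness, this is a deterministic BSC strategy. Together, these strategies make $S\le(K^2+4mM)/\kappa+2\kappa$ switches, so $cS\le M+K^2/(2m)$.

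Write $L$ for their total loss without switching costs. The learner's loss is at least
$$M+\frac{L-M}2\ \ge\ \frac{L+cS}2-\frac{K^2}{4m}.$$
A round-robin schedule can place every arm $j\le\kappa$ at its better position and arm $j+\kappa$ at the other. By (6), the expected regret is at least
$$\frac{\kappa\,c^{1/3}N^{2/3}}{108\log_2N}-\frac{K^2}{4m}.$$
For large enough $C$, the first term is at least twice the second, which proves the lower bound.

**Upper bound for $m=1$.** Divide time into *segments* of $dK$ rounds. By Lemma 10 of Cesa-Bianchi et al. (2026), when $K=d+1$ any two feasible blocks of $d$ plays can be joined by at most $d$ intermediate blocks. So one segment suffices to pass from any history to any prescribed feasible sequence.

A batch consists of segments $0,1,\dots,B$. In batch $b$, independently draw a comparator with mean $x_b\in\mathcal X$, a uniform index $\xi\in[B]$ and a uniform element of $\mathcal A_d$. Play the latter during segment $\xi$. Use segments $0$, $\xi-1$ and (if it exists) $\xi+1$ for transitions, and follow the comparator elsewhere.

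Since $\gcd(d,K)=1$, each pair of a position $s\in[K]$ and an arm $i$ occurs at most once in segment $\xi$. Set $\widehat L_b(s,i)$ to $BK$ times the observed loss if the pair occurs, and to $0$ otherwise. This is unbiased for the aggregated losses of segments $1,\dots,B$. Those are at most $Bd$, so $\mathbb E[\widehat L_b(s,i)^2]\le B^2Kd$. Start from $x_1=\bar x$ and update as in step 5 of Algorithm 1.

Take $B=\lceil(T/(K^2\ln K))^{1/3}\rceil$. For large enough $C$ there are at most $2T/(BdK)$ batches, each with at most four segments that do not follow the comparator. The mirror descent bound then gives regret at most
$$\frac{K\ln K}\eta+\eta TBK+\frac{8T}B .$$
With the best $\eta$, this is $\mathcal O\big((K^2\log K)^{1/3}T^{2/3}\big)$. ■
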